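\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}

\newcommand{\A}{\mathcal{A}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}

\title{Sparse recovery for large subsystems of spherical harmonics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the polynomial factor in the known sampling bounds for sparse spherical harmonic expansions disappears once a small fraction $\delta$ of the first $N$ harmonics is discarded. For $s\ge N^{1/6}$ and $1/N\le\delta\le 1/2$, $\ell_1$-minimization stably recovers all $s$-sparse expansions in a fixed subsystem of at least $(1-\delta)N$ harmonics from $C\delta^{-1}s\log^4N$ random samples, with high probability. If moreover $\delta\ge\max\{N^{-1/6},\sqrt{s/N}\}$, this number is optimal up to logarithms among all subsystems of that size, all sampling points and all stable decoders.
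\end{abstract}

\section{Introduction}

Compressed sensing recovers an $s$-sparse expansion in $N$ uniformly bounded orthonormal functions from $s$ random samples, up to logarithmic factors \cite{RV}. Spherical harmonics are not uniformly bounded, and the known guarantees on the sphere carry an extra power of $N$. Rauhut and Ward \cite{RW} proved that $m\sim sN^{1/4}\log^4N$ samples suffice, and raised the problem of removing the factor $N^{1/4}$. Burq, Dyatlov, Ward and Zworski \cite{BDWZ} lowered it to $N^{1/6}$ by changing the sampling measure. They traced this factor to the caustics of the harmonics and asked whether some sampling strategy eliminates it; see also \cite{BBM}. To our knowledge their exponent has not been improved. Dai, Ran and Temlyakov \cite{DRT} recently obtained discretization of sparse expansions with $Cs\log(eN/s)$ samples in arbitrary $N$-dimensional spaces, but only after a random rotation of the basis, which does not preserve sparsity.

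In this paper we trade the polynomial factor against a small number of basis functions. We keep the sampling measure, the preconditioner and the decoder of \cite{RW}, and discard a fraction $\delta$ of the harmonics once and for all. For $s\ge N^{1/6}$, the factor $N^{1/4}$ is then replaced by $1/\delta$. In particular, all sparse expansions in a suitable $99\%$ of the harmonics can be recovered from $Cs\log^4N$ samples. For $\delta\ge\max\{N^{-1/6},\sqrt{s/N}\}$ we show that the factor $1/\delta$ is optimal up to logarithms.

The reason is that $n$ harmonics of the same order and consecutive degrees can combine into a wave packet living in zones of width about $n^{-2}$, which the samples may miss. Random discarding breaks up such runs once $n$ is somewhat larger than $1/\delta$, while many runs of length comparable to $1/\delta$ survive however one discards. Discarding a small fraction does not restore the restricted isometry property, on which \cite{RW,BDWZ} rely. We use instead a general theorem on orthonormal systems in which the main hypothesis is a bound in $L_4$.

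\section{Background and notation}

We use spherical coordinates $x=(\phi,\theta)\in[0,\pi]\times[0,2\pi)$ and write $z=\cos\phi$. Let $N=D^2$ with $D\ge2$ an integer, and let $\I=\{(\ell,k):0\le\ell<D,\ |k|\le\ell\}$. For $j=(\ell,k)$,
\[
Y_j=Y_\ell^k=(2\pi)^{-1/2}e^{ik\theta}(\sin\phi)^{|k|}p^{|k|}_{\ell-|k|}(z),
\]
where the $p_n^{|k|}$ are the orthonormal polynomials for the weight $(1-z^2)^{|k|}$, with positive leading coefficients \cite{Sz}. The $Y_j$ are orthonormal for the surface measure $\sin\phi\,d\phi\,d\theta$. Hence the functions
\[
Q_j=(2\pi^2\sin\phi)^{1/2}\,Y_j
\]
are orthonormal for the probability measure $d\nu=d\phi\,d\theta/(2\pi^2)$. The caustics of $Y_j$ are the circles $|z|=b_j$, where
\[
b_j=\cos\beta_j,\qquad \sin\beta_j=\frac{|k|}{\ell+1/2},\qquad \beta_j\in[0,\pi/2).
\]
Since $b_j^2\ge(\ell+\frac12-|k|)/(\ell+\frac12)$, we have
\begin{equation}\label{eq:b}
b_j\ge(2D)^{-1/2},\qquad \sum_{j\in\I}b_j^{-1}\le\sum_{\ell<D}4(\ell+1)\le3N .
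\end{equation}

A vector is $s$-sparse if it has at most $s$ nonzero entries, and $\sigma_s(c)_1$ is the $\ell_1$-distance from $c$ to the $s$-sparse vectors. Given points $x_1,\dots,x_m$, their empirical probability measure is $\nu_m$. The letter $C$ denotes a universal constant that may change from line to line.

\section{Main results}

Let $\Phi$ be the $m\times N$ matrix with entries $Y_j(x_i)$, and let $\A$ be the diagonal matrix with entries $(\sin\phi_i)^{1/2}$. Given $\Lambda\subset\I$ and data $y$, we solve the program of \cite{RW} on $\Lambda$:
\begin{equation}\label{eq:l1}
\widehat c\in\arg\min\|a\|_1\quad\text{subject to}\quad \operatorname{supp}a\subset\Lambda,\quad\|\A\Phi a-\A y\|_2\le\sqrt m\,\varepsilon .
\end{equation}
We say that the points \emph{recover $\Lambda$ at order $s$ with constant $K$} if, for all $c$ supported on $\Lambda$, all $\varepsilon\ge0$ and all $y$ with $\|y-\Phi c\|_\infty\le\varepsilon$, every solution of \eqref{eq:l1} satisfies
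\[
\|c-\widehat c\|_2\le\frac{\sigma_s(c)_1}{\sqrt s}+K\varepsilon .
\]

\begin{theorem}\label{thm:upper}
Let $1/N\le\delta\le1/2$. There is a set $\Lambda\subset\I$ with $|\Lambda|\ge(1-\delta/2)N$, depending only on $N$ and $\delta$, with the following property. Let $s\ge1$, and draw $m$ points independently from $\nu$.
\begin{enumerate}
\item[(a)] If
\[
m\ge C\delta^{-1}\big(s+s^{1/2}N^{1/12}\big)\log^4N,
\]
then with probability at least $1-1/N$ the points recover $\Lambda$ at order $s$ with constant $C\delta^{-3/4}$.
\item[(b)] If
\[
m\ge C\delta^{-1}s\log^4N+C\delta^{-3}\log^8N,
\]
then the same conclusion holds for a subset $\Lambda'\subset\Lambda$ with $|\Lambda'|\ge(1-\delta)N$, which is computed from the sampling points and does not depend on the signal.
\end{enumerate}
\end{theorem}

The set $\Lambda$ is obtained by discarding each $j$ independently with probability
\begin{equation}\label{eq:p}
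p_j=\min\Big\{1,\frac{\delta}{24\,b_j}\Big\},
\end{equation}
and this draw succeeds with probability at least $1/2$. For $s\ge N^{1/6}$, the condition in (a) reduces to $m\ge C\delta^{-1}s\log^4N$. For fixed $\delta$, part (b) removes the polynomial factor at every sparsity level. The theorem also applies to expansions of arbitrary support whose discarded coefficients are known, since their contribution can be subtracted from the data.

The converse allows the subsystem and the points to be chosen together.

\begin{theorem}\label{thm:lower}
For every $\alpha\ge1$ there is a constant $C_\alpha$ with the following property. Suppose that $\Lambda\subset\I$ and
\begin{equation}\label{eq:lower}
s\le m\le\frac{\min\{s^2,\ sN^{1/6},\ \sqrt{sN}\}}{C_\alpha\log^2N},
\qquad
N-|\Lambda|\le\frac{sN}{C_\alpha\,m\log^2N}.
\end{equation}
Then for any $m$ points on the sphere there is an $s$-sparse vector $c$ supported on $\Lambda$ with $\|c\|_2=1$ and $\|\Phi c\|_\infty\le N^{-\alpha}$.
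\end{theorem}

Let $m^*(N,s,\delta)$ be the least $m$ for which there exist a set $\Lambda$ with $|\Lambda|\ge(1-\delta)N$, $m$ points, and a decoder of any kind whose $\ell_2$-error is at most $N\varepsilon$ for all $s$-sparse vectors on $\Lambda$, all $\varepsilon\ge0$ and all noise bounded by $\varepsilon$ in $\ell_\infty$.

\begin{cor}\label{cor}
If $N\ge C$, $s\ge N^{1/6}$ and $\max\{N^{-1/6},\sqrt{s/N}\}\le\delta\le1/2$, then
\[
\frac{s}{C\delta\log^2N}\le m^*(N,s,\delta)\le\frac{Cs\log^4N}{\delta}.
\]
\end{cor}

\begin{proof}
The upper bound is Theorem \ref{thm:upper}(a). Suppose that $m$ is below the lower bound. If $m<s$, then $\Phi$ annihilates a nonzero $s$-sparse vector on $\Lambda$, because $s\le|\Lambda|$. If $m\ge s$, Theorem \ref{thm:lower} applies with $\alpha=2$. Both $c$ and $-c$ are then consistent with the data $y=0$ at noise level $N^{-2}$, so the error is at least $1$ for one of them.
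\end{proof}

Taking $\Lambda=\I$ in Theorem \ref{thm:lower} shows that some discarding is needed in Theorem \ref{thm:upper}. The next result shows that Theorem \ref{thm:upper}(a) cannot be obtained by verifying the restricted isometry property as in \cite{RW}.

\begin{proposition}\label{prop:rip}
There is a universal $\gamma>0$ with the following property. Let $N\ge C$ and $N^{1/6}\le s\le N^{2/3}$, and fix any $\Lambda\subset\I$ with $|\Lambda|\ge(1-\gamma)N$. For $m$ independent points drawn from $\nu$, with probability at least $1-e^{-\gamma m}$ there is an $s$-sparse unit vector $c$ supported on $\Lambda$ such that
\[
\frac1m\sum_{i=1}^m\Big|\sum_jc_jQ_j(x_i)\Big|^2\ge\frac{\gamma\,sN^{1/6}}{m}.
\]
\end{proposition}

We have not optimized the logarithms or the constant $C\delta^{-3/4}$, and we do not know a deterministic construction of $\Lambda$.

\section{Sparse recovery via fourth moments}

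In this section $(\psi_j)_{j\in\I}$ is any orthonormal system of $N\ge2$ functions on any probability space $(\mathcal M,\nu)$. We write $f_c=\sum_jc_j\psi_j$ and $\widehat f_j=\langle f,\psi_j\rangle$. Norms of functions refer to $\nu$ unless indicated otherwise.

\begin{theorem}[Null space property for large subsystems]\label{thm:general}
Let $h:\mathcal M\to[h_0,1]$ be measurable and let $p_j\in[p_0,1]$, where $h_0,p_0>0$. Let $U,V\ge1$, and suppose that, whenever $p_j<1$,
\begin{equation}\label{eq:hyp}
\sup_{t>0}\,t^4\,\nu(|h\psi_j|>t)\le U^4,\qquad\|\psi_j/h\|_4^2\le Vp_j .
\end{equation}
Discard each $j$ independently with probability $p_j$. With probability at least $3/4$, the remaining set $\Lambda$ has the following property. Let $s\ge1$, $M>0$ and
\begin{equation}\label{eq:mgen}
m\ge CV\big(U^2s+M\sqrt s\big)\log^{7/2}(N+V).
\end{equation}
Draw $x_1,\dots,x_m$ independently from $\nu$, and put
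$\Lambda_M=\{j\in\Lambda:\max_i|(h\psi_j)(x_i)|\le M\}$.
Then with probability at least $1-1/N$, every $c$ supported on $\Lambda_M$ satisfies
\begin{equation}\label{eq:nsp}
\|c\|_2\le\frac{\|c\|_1}{4\sqrt s}+\frac{C}{h_0\sqrt{p_0}}\,\|f_c\|_{L_2(\nu_m)} .
\end{equation}
\end{theorem}

For example, if $\|\psi_j\|_4\le U$ for all $j$, one may take $h=1$, $p_j=\delta$, $V=U^2/\delta$ and $M=U(m/\delta)^{1/4}$. The expected number of indices outside $\Lambda_M$ is then at most $2\delta N$.

The proof has two steps, which meet at the exponent $4/3$. Discarding forces $hf_c$ to be large in $L_{4/3}$, and the samples detect the level sets that contribute appreciably to this norm.

The first step belongs to the circle of selection theorems of Bourgain and Talagrand for bounded systems \cite{Ta}; see \cite{BIK} for recent work. We adapt the argument of Gu\'edon, Mendelson, Pajor and Tomczak-Jaegermann \cite[Proposition 1]{GMPT}, including their auxiliary norm, and use the following case of \cite[Theorem 1]{GMPT}.

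\begin{theorem}[\cite{GMPT}]\label{thm:gmpt}
Let $X$ be a Banach space in which
\begin{equation}\label{eq:convex}
\Big\|\frac{f+g}2\Big\|^2+\frac1{18}\Big\|\frac{f-g}2\Big\|^2\le\frac{\|f\|^2+\|g\|^2}2\qquad\text{for all }f,g\in X.
\end{equation}
For $\varphi_1,\dots,\varphi_N\in X^*$ and independent random signs $\epsilon_j$,
\[
\E\sup_{\|f\|\le1}\Big|\sum_j\epsilon_j|\varphi_j(f)|^2\Big|
\le C\sqrt{\log N}\,\max_j\|\varphi_j\|\,\sup_{\|f\|\le1}\Big(\sum_j|\varphi_j(f)|^2\Big)^{1/2}.
\]
\end{theorem}

The bound in \cite{GMPT} also contains the type 2 constant of $X^*$, which is universally bounded under \eqref{eq:convex}. The complex case follows from the real case by separating real and imaginary parts.

\begin{lemma}\label{lem:discard}
Assume \eqref{eq:hyp}, and let $\kappa=(C_0V\log N)^{-1/2}$ with $C_0$ a large universal constant. With probability at least $3/4$, for every $c$ supported on $\Lambda$ and every decomposition $f_c=f+g$ in $L_2(\nu)$,
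\[
\|c\|_2\le5p_0^{-1/2}\|f\|_2+\kappa^{-1}\|hg\|_{4/3}.
\]
\end{lemma}

\begin{proof}
Let $X$ be $L_2(\nu)$ with the norm $\|g\|_X^2=\|g\|_2^2+\kappa^{-2}\|hg\|_{4/3}^2$. Both $L_2$ and $L_{4/3}$ satisfy \eqref{eq:convex} (see \cite[Section 2]{GMPT}), so $X$ does too. Let $\chi_j$ be the indicator that $j$ is discarded, and set
\[
Z=\sup_{\|g\|_X\le1}\Big|\sum_j\Big(\frac{\chi_j}{p_j}-1\Big)|\widehat g_j|^2\Big| .
\]
The terms with $p_j=1$ vanish. For the others, the functional $\varphi_j(g)=\chi_jp_j^{-1/2}\widehat g_j$ has norm at most $\kappa\sqrt V$, by H\"older's inequality and \eqref{eq:hyp}. Bessel's inequality gives $\sum_j|\varphi_j(g)|^2\le1+Z$ on the unit ball of $X$. By symmetrization and Theorem \ref{thm:gmpt},
\[
\E Z\le C\kappa\sqrt{V\log N}\,(1+\E Z)^{1/2}.
\]
For $C_0$ large this gives $\E Z\le1/16$, so $Z\le1/4$ with probability at least $3/4$. On this event every $g\in L_2(\nu)$ satisfies
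\[
\|\widehat g\|_2\le p_0^{-1/2}\Big(\sum_{j\notin\Lambda}|\widehat g_j|^2\Big)^{1/2}+\frac12\|g\|_2+\frac1{2\kappa}\|hg\|_{4/3}.
\]
For $g=f_c-f$ we have $\|\widehat g\|_2\ge\|c\|_2-\|f\|_2$ and $\|g\|_2\le\|c\|_2+\|f\|_2$. Moreover $\widehat g_j=-\widehat f_j$ for $j\notin\Lambda$. Substituting these relations proves the claim.
\end{proof}

In the second step we seek only a lower bound on the samples, in the spirit of the small-ball method of Lecu\'e and Mendelson \cite{LM}. We use Maurey's empirical method as in \cite{RV}, and allow the approximation to fail on a small set as in \cite{HR,BDJR}.

\begin{lemma}\label{lem:level}
Fix $\Lambda\subset\I$ such that $u_j=h\psi_j$ satisfies the first bound in \eqref{eq:hyp} for all $j\in\Lambda$. Let $R,\lambda,M>0$, $0<\mu\le1$, $L\ge\log N$, and
\begin{equation}\label{eq:mlevel}
m\ge CL\Big(\frac{U^2R^2}{\lambda^2\mu^{3/2}}+\frac{RM}{\lambda\mu}\Big).
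\end{equation}
With probability at least $1-2e^{-L}$, every $F=\sum_{j\in\Lambda_M}c_ju_j$ with $\|c\|_1\le R$ and $\nu(|F|>3\lambda)\ge\mu$ satisfies $\nu_m(|F|>\lambda)\ge\mu/8$.
\end{lemma}

\begin{proof}
By \eqref{eq:hyp}, $\int_E|u_j|\,d\nu\le\frac43U\nu(E)^{3/4}$ for every measurable set $E$. Taking $E=\{|F|>3\lambda\}$ shows that the statement is vacuous unless $\lambda\mu^{1/4}\le UR$, which we now assume. With a universal $C_1\ge1$ to be chosen, put
\[
n=\Big\lceil\frac{C_1U^2R^2}{\lambda^2\sqrt\mu}\Big\rceil\le\frac{2C_1U^2R^2}{\lambda^2\sqrt\mu},\qquad
\Psi(t)=\min\Big\{\frac{t^6}{n^3},\frac{t^2}n,t\Big\},\qquad
W_j=\Psi\Big(\frac{2R|u_j|}\lambda\Big).
\]
Integrating the distribution function of $2R|u_j|/(\lambda\sqrt n)$ gives
\begin{equation}\label{eq:W}
\int W_j\,d\nu\le\Big(\frac{2UR}{\lambda\sqrt n}\Big)^4\Big(\int_0^16t\,dt+\int_1^\infty2t^{-3}\,dt\Big)\le\omega\mu,\qquad\omega=\frac{64}{C_1^2}.
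\end{equation}
Let $\mathcal G$ be the set of averages of $n$ functions taken, with repetition, from $\{0,\pm2Ru_j,\pm2iRu_j:j\in\Lambda\}$. It does not depend on the samples, and $|\mathcal G|\le(4N+1)^n$. Consider two events.
\begin{enumerate}
\item[(i)] $\int W_j\,d\nu_m\le2\omega\mu$ for all $j\in\Lambda_M$.
\item[(ii)] Every $G\in\mathcal G$ with $\nu(|G|>2\lambda)\ge\mu/2$ has $\nu_m(|G|>2\lambda)\ge\mu/4$.
\end{enumerate}
The function $W_j\mathbf 1_{\{|u_j|\le M\}}$ takes values in $[0,2RM/\lambda]$, and it agrees with $W_j$ at the samples when $j\in\Lambda_M$. By Chernoff's bounds, (i) fails with probability at most $N\exp(-m\omega\mu\lambda/(6RM))$, and (ii) fails with probability at most $(4N+1)^ne^{-m\mu/16}$. Both are at most $e^{-L}$ if the constant in \eqref{eq:mlevel} is large in terms of $C_1$.

Assume (i) and (ii), and let $F$ be as in the statement. Since $\sum_j(|\mathrm{Re}\,c_j|+|\mathrm{Im}\,c_j|)\le2R$, there is a random function $\xi$ with values in $\{0,\pm2Ru_j,\pm2iRu_j:j\in\Lambda_M\}$ and $\E\xi=F$. Let $G\in\mathcal G$ be the average of $n$ independent copies of $\xi$.

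The average $\bar\zeta$ of $n$ independent copies of a scalar variable $\zeta$ satisfies $\E|\bar\zeta-\E\zeta|^q\le Cn^{-q/2}\E|\zeta|^q$ for $q=6,2$, by the Marcinkiewicz--Zygmund inequality. It also satisfies $\E|\bar\zeta-\E\zeta|\le2\E|\zeta|$. Fix $x$, and split $\xi(x)$ into three parts according to whether $|\xi(x)|/\lambda$ lies in $[0,\sqrt n]$, $(\sqrt n,n]$ or $(n,\infty)$. Markov's inequality with the exponents $6$, $2$ and $1$, respectively, gives
\[
\P_\xi\big(|G(x)-F(x)|>\lambda\big)\le C_2\,\E_\xi\Psi(|\xi(x)|/\lambda)
\]
with $C_2$ independent of $C_1$. Integrate this against $\nu+\nu_m$. By \eqref{eq:W} and (i), some $G\in\mathcal G$ satisfies
\[
(\nu+\nu_m)(|G-F|>\lambda)\le3C_2\omega\mu\le\mu/8,
\]
where the last inequality fixes $C_1$. Then $\nu(|G|>2\lambda)\ge7\mu/8$, and (ii) gives $\nu_m(|F|>\lambda)\ge\mu/4-\mu/8$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
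Fix $\Lambda$ as in Lemma \ref{lem:discard}; we may assume $\kappa\le1/2$. Put
\[
r_0=\lceil\log_2(512\kappa^{-3})\rceil,\qquad\lambda_r=\frac{2^r\kappa}{24}\quad(0\le r<r_0),\qquad\rho=\frac\kappa{48\,r_0^{3/4}} .
\]
Then $\rho^{-2}\le CV\log^{5/2}(N+V)$. Consider all pairs $(\lambda_r,\mu)$ in which $\mu\in[\rho^4/2,1]$ is a power of two and $\lambda_r\mu^{3/4}\ge\rho/2$. There are at most $C\log^2(N+V)$ of them, and for each pair both $\lambda_r^2\mu^{3/2}$ and $\lambda_r\mu$ are at least $\rho^2/4$. So \eqref{eq:mgen} implies \eqref{eq:mlevel} with $R=4\sqrt s$ and $L=C\log(N+V)$. With probability at least $1-1/N$, the conclusion of Lemma \ref{lem:level} holds for all these pairs.

Let $c$ be supported on $\Lambda_M$ with $\|c\|_2=1$. We may assume $\|c\|_1\le R$, since \eqref{eq:nsp} is trivial otherwise. Put $F=hf_c$, so that $\|F\|_2\le1$, and let $E_r=\{3\lambda_r<|F|\le6\lambda_r\}$. These sets cover $\{\kappa/8<|F|\le64\kappa^{-2}\}$. Call $r$ \emph{heavy} if $\lambda_r\nu(E_r)^{3/4}\ge\rho$. Chebyshev's inequality gives $\lambda_r\nu(E_r)^{1/2}\le1$, so a heavy $r$ has $\nu(E_r)\ge\rho^4$. Rounding $\nu(E_r)$ down to a power of two yields one of our pairs. Hence
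\[
\nu_m(|F|>\lambda_r)\ge\nu(E_r)/16\qquad\text{for heavy }r .
\]
Let $f$ equal $f_c$ on the heavy sets $E_r$ and zero elsewhere, and let $g=f_c-f$. Summing a geometric series,
\[
h_0^2\|f\|_2^2\le36\cdot16\sum_r\lambda_r^2\,\nu_m(|F|>\lambda_r)\le768\,\|f_c\|_{L_2(\nu_m)}^2 .
\]
The small values of $F$, its large values and the remaining sets $E_r$ contribute, in this order,
\[
\|hg\|_{4/3}^{4/3}\le(\kappa/8)^{4/3}+(64\kappa^{-2})^{-2/3}+r_0(6\rho)^{4/3}=\tfrac3{16}\kappa^{4/3}\le(\kappa/2)^{4/3}.
\]
Lemma \ref{lem:discard} now gives $1\le10p_0^{-1/2}\|f\|_2$, and \eqref{eq:nsp} follows.
\end{proof}

\section{Sparse recovery in spherical harmonic subsystems}

Sogge and Zelditch \cite{SZ} showed that the $L_4$-norms of the spherical harmonics grow only logarithmically on average. We need a weighted form of this fact, which we derive from two known pointwise estimates.

\begin{proposition}
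For all $j=(\ell,k)$ and all points of the sphere,
\begin{align}
|z^2-b_j^2|\,|Y_j|^4&\le C,\label{eq:ccm}\\
|\sin^2\phi\cos\phi|^{1/6}\,|Y_j|&\le C(\ell+1)^{1/6}.\label{eq:bdwz}
\end{align}
\end{proposition}

The bound \eqref{eq:ccm} is contained in the estimates of Casarino, Ciatti and Martini \cite{CCM} for the Hermite and Bessel regimes, which are stated in their introduction and proved in their Section 3. The bound \eqref{eq:bdwz} is \cite[Theorem 1]{BDWZ}.

From now on let $h=\max\{|z|,\delta\}^{1/4}$ and $\bar\phi=\min\{\phi,\pi-\phi\}$. The weight $h$ does not enter the program \eqref{eq:l1}.

\begin{proposition}\label{prop:growth}
If $1/N\le\delta\le1/2$, $j\in\I$ and $b_j\ge\delta/24$, then
\[
|hQ_j|^4\le C\min\big\{N^{1/3},\ |\bar\phi-\beta_j|^{-1}\big\},\qquad\|Q_j/h\|_{L_4(\nu)}^4\le Cb_j^{-2}\log N .
\]
\end{proposition}

\begin{proof}
Since $h^4\le24(|z|+b_j)$, the bound \eqref{eq:ccm} gives
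\begin{equation}\label{eq:u}
|hQ_j|^4\le\frac{C\sin^2\phi}{\big||z|-b_j\big|}.
\end{equation}
The denominator equals $2\sin\frac{\bar\phi+\beta_j}2\sin\frac{|\bar\phi-\beta_j|}2\ge2\pi^{-2}\bar\phi\,|\bar\phi-\beta_j|$. Hence $|hQ_j|^4\le C|\bar\phi-\beta_j|^{-1}$. Where $|z|\ge b_j/2$ we have $h^4\le48|z|$, so \eqref{eq:bdwz} gives $|hQ_j|^4\le CD^{2/3}$. Where $|z|<b_j/2$, \eqref{eq:u} and \eqref{eq:b} give $|hQ_j|^4\le C/b_j\le CD^{1/2}$. This proves the first bound, which implies $\int|hQ_j|^4d\nu\le C\log N$.

Where $|z|\ge b_j/2$ we have $|Q_j/h|^4\le4b_j^{-2}|hQ_j|^4$. Elsewhere \eqref{eq:ccm} gives $|Q_j/h|^4\le Cb_j^{-2}h^{-4}$. Since $\int h^{-4}d\nu\le C\log(e/\delta)\le C\log N$, the second bound follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Apply Theorem \ref{thm:general} to $\psi_j=Q_j$ with the probabilities \eqref{eq:p}. By Proposition \ref{prop:growth}, its hypotheses hold with
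\[
U=C,\qquad V=C\delta^{-1}\sqrt{\log N},\qquad h_0=\delta^{1/4},\qquad p_0=\delta/24 .
\]
By \eqref{eq:b}, the expected number of discarded indices is at most $\delta N/8$. Thus with probability at least $1/2$, the set $\Lambda$ has the property in Theorem \ref{thm:general} and $|\Lambda|\ge(1-\delta/2)N$. Fix such a set. Condition \eqref{eq:mgen} follows from
\begin{equation}\label{eq:mM}
m\ge C\delta^{-1}(s+M\sqrt s)\log^4N .
\end{equation}

For (a), take $M=CN^{1/12}$. Then $\Lambda_M=\Lambda$ by Proposition \ref{prop:growth}.

For (b), we claim that at any point at most $C_3N/M^4$ indices $j\in\Lambda$ have $|hQ_j|>M$. If there is such an index, then $M^4\le CD^{2/3}$. Each such index satisfies
\[
\Big|\frac{|k|}{\ell+1/2}-\sin\phi\Big|\le|\beta_j-\bar\phi|\le CM^{-4}.
\]
This leaves at most $C(DM^{-4}+1)\le CDM^{-4}$ values of $k$ for each $\ell$, which proves the claim. Take $M^4=2C_3m/\delta$ and $\Lambda'=\Lambda_M$. Then $|\Lambda\setminus\Lambda'|\le\delta N/2$. Since $M\sqrt s\le s+C\sqrt{m/\delta}$, the hypothesis of (b) implies \eqref{eq:mM}.

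In both cases \eqref{eq:nsp} holds on $\Lambda_M$ with probability at least $1-1/N$. Let $\widehat c$ solve \eqref{eq:l1} on $\Lambda_M$, and put $d=\widehat c-c$. The vector $c$ is feasible, so $\|\widehat c\|_1\le\|c\|_1$ and $\|\A\Phi d\|_2\le2\sqrt m\,\varepsilon$. Separating the $s$ largest entries of $c$ from the rest, we obtain
\[
\|d\|_1\le2\sqrt s\,\|d\|_2+2\sigma_s(c)_1,\qquad\|f_d\|_{L_2(\nu_m)}=\sqrt{2\pi^2/m}\;\|\A\Phi d\|_2\le C\varepsilon .
\]
Now \eqref{eq:nsp} gives $\|d\|_2\le\frac12\|d\|_2+\sigma_s(c)_1/(2\sqrt s)+C\delta^{-3/4}\varepsilon$, as required.
\end{proof}

\section{Lower bounds via wave packets}

In this section $D$ is large, and norms of functions refer to the surface measure. By the addition theorem, a harmonic polynomial $g$ of degree less than $d$ satisfies $\|g\|_\infty\le d\|g\|_2$. We also use the three-term recurrence
\begin{equation}\label{eq:rec}
zY_\ell^k=a_{\ell+1}^kY_{\ell+1}^k+a_\ell^kY_{\ell-1}^k,\qquad
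2a_\ell^k=\Big(1-\frac{k^2-1/4}{\ell^2-1/4}\Big)^{1/2}.
\end{equation}
For $k\ge1$, the coefficients $a_\ell^k$ increase with $\ell\ge k$. We work in the box
\[
\mathcal B=\{(\ell,k):D/2\le\ell<D,\ D/8\le k\le D/4\},
\]
where $\sqrt3/2\le b_{\ell,k}\le\sqrt{63}/8$. Differentiation shows that, for $(\ell,k),(\ell,k')\in\mathcal B$ and $\ell'\ge\ell$,
\begin{equation}\label{eq:ab}
|2a_{\ell'}^k-b_{\ell,k}|\le\frac{C(1+\ell'-\ell)}D,\qquad|b_{\ell,k}-b_{\ell,k'}|\ge\frac{|k-k'|}{8D}.
\end{equation}

Let $n$ be an integer with $3\le n\le D^{1/3}$. A \emph{run} is a set $\Gamma=\{(\ell_0+i,k):0\le i<3n\}\subset\mathcal B$ with $\ell_0\equiv\lceil D/2\rceil\pmod{3n}$. We write $b_\Gamma=b_{\ell_0,k}$. The runs are disjoint, and for large $D$ there are at least $N/(50n)$ of them.

\begin{lemma}\label{lem:packet}
There is a universal $C_4\ge2$ such that the following holds for every run $\Gamma$.
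\begin{enumerate}
\item[(a)] The unit-norm function $v_\Gamma=\sqrt{8/(3n)}\sum_{i=1}^{n-1}\sin^2(\pi i/n)\,Y^k_{\ell_0+n+i}$ has at least $3/4$ of its squared norm in the zone $|z-b_\Gamma|\le C_4/n^2$.
\item[(b)] If $C_4\le\tau\le n/10$, there is a unit-norm $g_\Gamma\in\operatorname{span}\{Y_j:j\in\Gamma\}$ with $|g_\Gamma|\le4De^{-\tau/2}$ wherever $\big||z|-b_\Gamma\big|\ge\tau^2/n^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $b=b_\Gamma$. The coefficients of $v_\Gamma$, extended by zero, have second differences of size $O(n^{-5/2})$, and at most $n+1$ of these are nonzero. By \eqref{eq:rec} and \eqref{eq:ab}, the coefficient vector of $(z-b)v_\Gamma$ is $b/2$ times the vector of second differences, up to an error of norm $Cn/D$. Since $n^3\le D$, we get $\|(z-b)v_\Gamma\|_2\le C/n^2$. Chebyshev's inequality gives (a).

For (b), let $w=\tau^2/n^2\le1/100$, and let $T_n$ be the Chebyshev polynomial of degree $n$. It is bounded by $1$ on $[-1,1]$, and
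\begin{equation}\label{eq:cheb}
|T_n(t)|\ge\tfrac12(1+\sqrt w)^n\ge\tfrac12e^{\tau/2}\qquad\text{for }|t|\ge1+w/2 .
\end{equation}
By \eqref{eq:rec}, the function $T_n(z/(b-w))\,v_\Gamma$ has its coefficients in $\Gamma$. On the zone in (a) we have $z\ge b-w/2$, so by \eqref{eq:cheb} this function has norm at least $e^{\tau/2}/4$. Let $g_\Gamma$ be its normalization. For $|z|\le b-w$,
\[
|g_\Gamma|\le4e^{-\tau/2}\|v_\Gamma\|_\infty\le4De^{-\tau/2}.
\]

Next put $b'=b+w/2\le1$. Let $J$ be the compression of multiplication by $z$ to the span of the $Y_\ell^k$ with $k\le\ell\le\ell_0+4n$. It is self-adjoint, and if $C_4$ is large then
\[
\|J\|\le2a^k_{\ell_0+4n}\le b+C/n^2\le b'.
\]
Hence $T_n(z/b')g_\Gamma=T_n(J/b')g_\Gamma$ has norm at most $1$. Its degree is less than $2D$, so it is bounded by $2D$. For $|z|\ge b+w$, \eqref{eq:cheb} now gives $|g_\Gamma|\le4De^{-\tau/2}$.
\end{proof}

A \emph{bin} of width $w$ is an interval $I=[iw,(i+1)w)$ with $i$ an integer. We write $I^*=[(i-1)w,(i+2)w)$. Each real number lies in three of the intervals $I^*$.

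\begin{lemma}\label{lem:bins}
Let $1/D\le w\le1$, and mark at least $N/(100n)$ runs. Then there are at least $1/(300w)$ bins of width $w$, each of which contains $b_\Gamma$ for at least $wN/(400n)$ marked runs.
\end{lemma}

\begin{proof}
At most $2/w$ bins meet $[0,1]$. Those with fewer than $wN/(400n)$ marked runs therefore account for at most $N/(200n)$ marked runs, and at least $N/(200n)$ remain. By \eqref{eq:ab}, any one bin accounts for at most $(8wD+1)D/(6n)\le3wN/(2n)$ runs.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Put
\[
\tau=C_4+2\log(4N^{\alpha+1}),\qquad n=\lceil5400\,\tau^2m/s\rceil,\qquad w=\tau^2/n^2 .
\]
Since $m\ge s$, we have $n\ge10\tau$. If $C_\alpha$ is large, \eqref{eq:lower} implies that $D$ is large and that
\[
n\le D^{1/3},\qquad6n\le s,\qquad mn\le10^{-6}N,\qquad N-|\Lambda|\le\frac N{100n}.
\]
In particular $1/D\le w\le1$, and at least $N/(100n)$ runs lie entirely in $\Lambda$. Mark these runs. Among the bins given by Lemma \ref{lem:bins}, there is one, say $I$, for which at most $900mw$ sampling points have $|z|\in I^*$. Let $q=\lfloor900mw\rfloor+1$. The inequalities above give
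\[
3nq\le\frac{2700\,m\tau^2}n+3n\le s,\qquad q\le\frac{wN}{400n},
\]
where for the second we also used $wN/n\ge D$.

Choose $q$ marked runs with $b_\Gamma\in I$. The corresponding functions $g_\Gamma$ are orthonormal. Fewer than $q$ sampling points have $|z|\in I^*$, so some unit-norm combination $g$ of these functions vanishes at all of those points. At the other sampling points, Lemma \ref{lem:packet}(b) gives
\[
|g|\le\sqrt q\cdot4De^{-\tau/2}\le4Ne^{-\tau/2}\le N^{-\alpha}.
\]
The coefficient vector of $g$ is supported on $\Lambda$ and has at most $3nq\le s$ nonzero entries.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:rip}]
Take $n=\lfloor D^{1/3}\rfloor$ and $w=C_4/n^2$. Mark a run if at most $n/300$ of its indices lie outside $\Lambda$. For $\gamma\le1/30000$, at least $N/(100n)$ runs are marked.

For a marked run, removing the terms outside $\Lambda$ changes $v_\Gamma$ by at most $1/10$ in norm. By Lemma \ref{lem:packet}(a), the remaining function has norm at least $1/2$ on the zone $|z-b_\Gamma|\le w$. Let $S_\Gamma\subset\Lambda$ be its set of indices, so that $|S_\Gamma|\le n$. The Cauchy--Schwarz inequality gives
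\[
\int_{|z-b_\Gamma|\le w}\ \sum_{j\in S_\Gamma}|Y_j|^2\ge\frac14 .
\]

For each bin $I$ given by Lemma \ref{lem:bins}, choose $q=\lceil s/(800n)\rceil$ marked runs with $b_\Gamma\in I$. This is possible because $s/(800n)\le D/400\le wN/(400n)$. The union $S$ of their sets $S_\Gamma$ has at most $qn\le s$ elements. The zone $\{z\in I^*\}$ has area $6\pi w$, so the mean of $\sum_{j\in S}|Y_j|^2$ over it is at least $q/(24\pi w)\ge sn/C$.

This zone stays a fixed distance from the poles and the equator. Thus \eqref{eq:bdwz} bounds the same sum by $Csn$ there. On the zone, $\nu$ is also comparable to the surface measure and $|Q_j|$ is comparable to $|Y_j|$. It follows that
\[
\sum_{j\in S}|Q_j|^2\ge sN^{1/6}/C
\]
on a subset of the zone of $\nu$-measure at least $w/C$. There are at least $1/(300w)$ such zones, and they overlap at most three times, so the union of these subsets has measure at least $1/C$. With probability at least $1-e^{-m/C}$ it contains a sampling point $x_i$. For the corresponding $S$, take $c$ proportional to $(\overline{Q_j(x_i)})_{j\in S}$.
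\end{proof}

\begin{thebibliography}{99}

\bibitem{BBM} A.~Bangun, A.~Behboodi and R.~Mathar. Sensing matrix design and sparse recovery on the sphere and the rotation group. arXiv:1904.11596.

\bibitem{BDJR} S.~Brugiapaglia, S.~Dirksen, H.~C.~Jung and H.~Rauhut. Sparse recovery in bounded Riesz systems with applications to numerical methods for PDEs. arXiv:2005.06994.

\bibitem{BDWZ} N.~Burq, S.~Dyatlov, R.~Ward and M.~Zworski. Weighted eigenfunction estimates with applications to compressed sensing. \emph{SIAM J. Math. Anal.} 44, 2012. arXiv:1111.2383.

\bibitem{BIK} W.~Burstein, A.~Iosevich and B.~Krause. A hierarchical online-compression approach to proportional subsets of bounded orthonormal systems. arXiv:2610.39025.

\bibitem{CCM} V.~Casarino, P.~Ciatti and A.~Martini. From refined estimates for spherical harmonics to a sharp multiplier theorem on the Grushin sphere. \emph{Adv. Math.} 350, 2019. arXiv:1705.07068.

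\bibitem{DRT} F.~Dai, J.~Ran and V.~N.~Temlyakov. Basis selection, universal sampling discretization, and sampling recovery. arXiv:2611.10402.

\bibitem{GMPT} O.~Gu\'edon, S.~Mendelson, A.~Pajor and N.~Tomczak-Jaegermann. Majorizing measures and proportional subsets of bounded orthonormal systems. \emph{Rev. Mat. Iberoam.} 24, 2008. arXiv:0801.3556.

\bibitem{HR} I.~Haviv and O.~Regev. The restricted isometry property of subsampled Fourier matrices. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 2169. Springer, 2017.

\bibitem{LM} G.~Lecu\'e and S.~Mendelson. Sparse recovery under weak moment assumptions. \emph{J. Eur. Math. Soc.} 19, 2017. arXiv:1401.2188.

\bibitem{RW} H.~Rauhut and R.~Ward. Sparse recovery for spherical harmonic expansions. arXiv:1102.4097.

\bibitem{RV} M.~Rudelson and R.~Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. \emph{Comm. Pure Appl. Math.} 61, 2008.

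\bibitem{SZ} C.~D.~Sogge and S.~Zelditch. Concerning the $L^4$ norms of typical eigenfunctions on compact surfaces. In \emph{Recent Developments in Geometry and Analysis}. International Press, 2012.

\bibitem{Sz} G.~Szeg\H{o}. \emph{Orthogonal Polynomials}. American Mathematical Society, fourth edition, 1975.

\bibitem{Ta} M.~Talagrand. Selecting a proportion of characters. \emph{Israel J. Math.} 108, 1998.

\end{thebibliography}

\end{document}
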